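# Tight Running Times and Typical Clique Sizes for Descent in the Hopfield-clique Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Hopfield-clique Network of an $N$-vertex graph has weight $1$ on edges, weight $\rho<0$ on non-edges, and a small bias that only breaks ties. Jagota gave an $O(N^2\log N)$ bound on the number of unit-switches made by $\rho$-annealing on this network, and conjectured that the truth is $O(N)$. We show that the worst case is $\Theta(N^2)$ for every annealing schedule that is independent of $N$. At a fixed $\rho$, the worst case over graphs and initial states is $\Theta(N+N^2\min\{|\rho|,1/|\rho|\})$, with absolute constants. Both results hold for every serial update order. We also analyze steepest descent from the all-ON state on $p$-random graphs, with $p$ fixed, $\rho<-2N$, and ties broken in a fixed order. With high probability it returns a clique of size $(1+o(1))\log_{1/p}N$, so it has no first-order advantage over the naive greedy heuristic.

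## 1 Cliques and Energy Descent

A *clique* of a graph is a set of pairwise adjacent vertices, and MAX-CLIQUE asks for one of largest size. Jagota [8] approximates MAX-CLIQUE by energy descent in a two-weight Hopfield network [7], the Hopfield-clique Network (HcN). When the negative weight $\rho$ is below $-N$, its stable states are the maximal cliques. The two leading deterministic dynamics in [8] start with every unit ON. They are steepest descent, $SD(V)$, and $\rho$-annealing, which lowers $\rho$ in stages.

Three running-time bounds are given in [8]. For $\rho<-2N$, descent takes at most $2N$ switches. For $\rho=-x/y$ it takes $O(N^2)$ switches, with a constant proportional to $x+y$. For $\rho$-annealing the stated bound is $O(N^2\log N)$, and a bound of $O(N)$ is conjectured and left as an open problem. The clique sizes found by $SD(V)$ are studied experimentally.

Our results are as follows.

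1. We determine the worst-case running time at every $\rho<0$, up to an absolute constant factor (Theorems 1 and 2). The upper bound also holds while $\rho$ is being lowered. The lower bound holds for every update order, and for $|\rho|\ge1$ it holds from the all-ON state.

2. For every schedule independent of $N$, the worst case of $\rho$-annealing is $\Theta(N^2)$ (Corollary 1). This removes the logarithm from the bound of [8] and disproves the conjecture.

3. On $p$-random graphs with $p$ fixed, $SD(V)$ with $\rho<-2N$ and a fixed tie-breaking order finds, with high probability, a clique of asymptotically half the maximum size (Theorem 3).

The closest earlier works known to us are these. With large weights, steepest descent can take exponential time (Haken and Luby [6]), and so can every update order (see Michel and Scott [13]). For unweighted Max-Cut, Kaul and West [10] give quadratic runs under a chosen order. Papp and Wattenhofer [14] give runs of length $\Omega(N^{2-\epsilon})$ under every order. These examples do not apply directly to HcN, which has no zero weights and whose switching threshold moves with the number of ON units.

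Our auxiliary network in Section 3.2 uses the recursion of [13], in which edges of alternating sign drive a smaller network back and forth. We arrange that no constant factor is lost at each level; weighted examples with that feature appear in [11]. Groups of units and frozen auxiliary units are used in [14].

On $p$-random graphs the maximum clique has size $(2+o(1))\log_{1/p}N$, and the naive greedy heuristic finds half of this [1, 5]. Jerrum [9] conjectured, for $p=1/2$, that no polynomial-time algorithm does better by a constant factor. The deletion rule of $SD(V)$ was analyzed by Feige and Ron [3], and in the present energy formulation by Gheissari, Jagannath and Xu [4], on graphs with a *planted* clique of size at least $C\sqrt N$. We know of no earlier determination of its output size when nothing is planted. Our proof uses two standard tools for graphs with given degrees: switchings [12], and the reshuffling of two neighborhoods (see [2]).

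## 2 Hopfield-clique Network

Let $G$ be a graph on a set $V$ of $N$ units, and let $H$ be its complement. A *state* is the set $S\subseteq V$ of ON units. Write $d(v,S)$ and $h(v,S)$ for the numbers of neighbors of $v$ in $S$, in $G$ and in $H$ respectively. The input to $v$ is $d(v,S)-|\rho|h(v,S)+w_0$. As in [8, Section 3.2], $w_0>0$ is so small that the input is positive exactly when $d(v,S)\ge|\rho|h(v,S)$, and negative otherwise. We allow any real $\rho<0$.

Put
$$q=\frac1{1+|\rho|},\qquad \kappa=\min\{q,1-q\},\qquad \theta(j)=\lfloor qj\rfloor,\qquad \eta(j)=\lceil(1-q)j\rceil .$$
Then $\kappa$ is within a factor of two of $\min\{|\rho|,1/|\rho|\}$. With $j=|S\setminus\{v\}|$,
$$v\text{ has positive input}\iff h(v,S)\le\theta(j)\iff d(v,S)\ge\eta(j).\tag{1}$$

A unit is *enabled* if it is OFF with positive input, or ON with negative input. These are the switches that lower the energy. A *descent* switches one enabled unit at a time, and it is *complete* if it ends in a state with no enabled unit. Steepest descent, the stochastic steep descent of [8], and asynchronous Hopfield dynamics are all descents.

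A *schedule* is a sequence $0>\rho_0>\rho_1>\cdots$ tending to $-\infty$. In *$\rho$-annealing* we start at $V$ and perform a complete descent at each $\rho_i$ in turn, stopping after the first stage with $\rho_i\le-N$. The version in [8] uses steepest descent and $\rho_i=-2^i/8$.

## 3 Running Time of Discrete Descent

### 3.1 Upper Bound

The energy is a poor measure of progress, since a switch may change it very little. We count edges instead. The *level* of a switch of $v$ in state $S$ is $|S\setminus\{v\}|$.

**Lemma 1** *Let $F$ be a graph on $V$ and $D\ge0$ an integer. Consider a sequence of switches with integers $t_i\in[0,D]$ attached to them. Suppose the unit in switch $i$ has at most $t_i$ ON neighbors in $F$ if it switches ON, and at least $t_i+1$ if it switches OFF. Suppose also that the $t_i$ at each level form a monotone sequence. Then there are at most $2N(2D+1)$ switches.*

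**Proof:** Let $S_0$ be the initial state. Call a unit *touched* once it has switched. Let $\Phi$ count the edges of $F[S]$ with at least one touched end.

An ON switch raises $\Phi$ by at most $t_i$. An OFF switch of a touched unit lowers it by at least $t_i+1$. There are at most $|S_0|$ other OFF switches. Each does not raise $\Phi$, and so changes it by at most $-(t_i+1)+(D+1)$. Since $\Phi$ starts at $0$ and stays nonnegative,
$$\#\mathrm{OFF}\le\sum_{\rm ON}t_i-\sum_{\rm OFF}t_i+|S_0|(D+1).$$

The switches at level $j$ are the passages between sizes $j$ and $j+1$, so they alternate between ON and OFF. An alternating sum of a monotone sequence in $[0,D]$ is at most $D$. There are $N$ levels, so $\#\mathrm{OFF}\le ND+|S_0|(D+1)$. Finally $\#\mathrm{ON}\le\#\mathrm{OFF}+N-|S_0|$, and the bound follows. $\Box$

**Theorem 1** *On any graph and from any state, a descent at fixed $\rho$ makes at most $4\kappa N^2+2N+1$ switches. If $|\rho|$ may increase at arbitrary times, it makes fewer than $4N^2$ switches. It also makes at most $8\kappa^*N^2+4N+1$, where $\kappa^*$ is the largest value of $\kappa$ used.*

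**Proof:** Apply Lemma 1 to $F=H$, attaching $\theta(j)$ to a switch at level $j$. This is valid by (1), and $\theta(j)$ decreases as $|\rho|$ grows. Taking $D=N-1$ gives the bound $4N^2$. For the part of the descent with $|\rho|\ge1$ we may take $D=\lfloor\kappa^*(N-1)\rfloor$.

For the part with $|\rho|<1$ we reverse time. A lone unit never switches OFF, so only the first switch can have level $0$; discard it. In the reversed sequence, an ON switch at level $j\ge1$ has $d(v,S)\le\eta(j)-1$, and an OFF switch has $d(v,S)\ge\eta(j)$. Since $0\le\eta(j)-1<\kappa j$, Lemma 1 applies to $F=G$ with the same $D$.

Each part therefore has at most $4\kappa^*N^2+2N+1$ switches. At fixed $\rho$ there is only one part. $\Box$

For $|\rho|\ge N$ we have $D=0$, and Lemma 1 returns the $2N$ bound of [8].

### 3.2 A Slow Spin Network

The lower bound starts from a network that permits zero weights and individual biases. A *spin network* is a simple graph with couplings $J_{uv}=\pm1$ on its edges, and with integer biases $b_u$ such that $\deg u+b_u$ is odd. Its *load* is $\max_u(\deg u+|b_u|)$. Given spins $\sigma_u=\pm1$, the *field* and the *margin* of $u$ are
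$$\phi_u=b_u+\sum_vJ_{uv}\sigma_v,\qquad \psi_u=\frac{1+\sigma_u\phi_u}{2}\in\mathbb Z .$$
A sequence of flips is a *forced run* if, before each flip, the spin about to flip has margin $0$ and all others have margin at least $1$.

**Lemma 2** *Let $r,L\ge1$ and $n=3^{L+2}$. There is a spin network with at most $27rn$ spins and load at most $10n$ that has a forced run of length at least $rn^2/2$.*

**Proof:** We describe one module and then chain $r$ copies of it.

*Groups.* The module has tiers $i=1,\dots,L$. Tier $i$ consists of ordered groups $X_{i,1},Y_{i,1},\dots,X_{i,9},Y_{i,9}$, each of $n_i=3^{i+2}$ spins. Put
$$d_i=9(3^i-1),\qquad e_i=d_{i-1}/3,\qquad a_{i,j}=(10-j)(e_i+2),\qquad \xi_j=(-1)^{j-1}.$$
Then $a_{i,1}=d_i<n_i$ and $a_{i,10}=0$. We direct the edges for bookkeeping only. Couplings are $+1$ unless stated otherwise.

*Control edges* run

- from each spin to the next one in its group;
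- from the last spin of $Y_{i,j}$ to the first of $X_{i,j+1}$, for $j<9$;
- from the last spin of $X_{1,j}$ to the first of $Y_{1,j}$;
- for $i>1$, from the last spin of $X_{i,j}$ to the first of $X_{i-1,1}$, and from the last spin of $Y_{i-1,9}$ to the first of $Y_{i,j}$, both with coupling $\xi_j$.

*Supply edges* form

- an $(a_{i,j+1}+1)$-regular bipartite graph from $X_{i,j}$ to $Y_{i,j}$;
- an $a_{i,j+1}$-regular bipartite graph from $Y_{i,j}$ to $X_{i,j+1}$, for $j<9$;
- for $i>1$, a bipartite graph from $X_{i,j}$ to $X_{i-1,1}$ with coupling $\xi_j$, having degree $e_i$ on the first side and $d_{i-1}$ on the second.

The last graph exists because $n_ie_i=n_{i-1}d_{i-1}$. None of these bipartite graphs is complete, and any two groups are joined by at most one control edge. After relabeling, the supply edges therefore avoid the control edges.

Put $c_v=a_{i,j}$ for $v\in X_{i,j}$, and $c_v=a_{i,j+1}+1$ for $v\in Y_{i,j}$. Every spin has $c_v-1$ outgoing supply edges. In tier 1, for example, the successive groups have $c_v=18,17,\dots,1$.

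*Chaining.* Add a control edge from the last spin of $Y_{L,9}$ in each copy to the first spin of $X_{L,1}$ in the next. Every spin of $X_{L,1}$ gets bias $d_L$, which we count as incoming supply. The very first spin gets a further $+1$, counted as incoming control. The very last spin gets bias $-1$, counted as outgoing. The bounds on size and load are now immediate, and so is the parity condition.

*The run.* Define Run$(i)$ as follows, with Run$(0)$ empty. For $j=1,\dots,9$: flip $X_{i,j}$ in order, perform Run$(i-1)$, and flip $Y_{i,j}$ in order.

Run$(i)$ takes tiers $1,\dots,i$ from a common value $-\varepsilon$ to $\varepsilon$. Its $j$th call takes the lower tiers from $-\xi_j\varepsilon$ to $\xi_j\varepsilon$. By induction its length is $n_id_i$. Start with all spins at $-1$, and perform Run$(L)$ on each copy in turn. This makes $rn(n-9)\ge rn^2/2$ flips.

*The run is forced.* Split $\phi_v$ into the *supply signal* and the *control signal*, which come from incoming edges, and the *output*, which comes from outgoing edges. We use the identity
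$$\sum_{l=1}^9\xi_lx_l=\xi_jx_j\qquad\text{if }x_l=x\text{ for }l<j\text{ and }x_l=-x\text{ for }l>j .$$
It shows that the nine groups, or nine spins, attached to a spin from the tier above act as a single one. So at all times the control signal is $\pm1$, the supply signal and the output lie in $[-c_v,c_v]$, and the supply signal has the parity of $c_v$.

Call $v$ *held* if its two signals add up to $(c_v+1)\sigma_v$, and *triggered* if they add up to $-(c_v+1)\sigma_v$. Call it *backed* if its output is $c_v\sigma_v$. A held spin has $\sigma_v\phi_v\ge1$. A backed spin has $\sigma_v\phi_v=-1$ if it is triggered, and $\sigma_v\phi_v\ge1$ otherwise. It therefore suffices to show that every spin is always held or backed, and is triggered exactly when it is next to flip.

Let $v\in X_{i,j}$. For each flip of $v$, consider the period that ends with this flip and begins when the group flipped just before $X_{i,j}$ starts to flip. For $X_{L,1}$, let the period begin at time $0$. During this period, $Y_{i,j}$ and the successor of $v$ in its group are at $\sigma_v$, and the lower tiers are at $\xi_j\sigma_v$. So $v$ is backed. The supply signal has reached $-c_v\sigma_v$ by the time $X_{i,j}$ starts to flip. The control signal equals $\sigma_v$ until the flip immediately before that of $v$, and then reverses. (For the very first spin it is reversed from the start.) So $v$ is triggered exactly at its turn. No in-neighbor of $v$ flips outside these periods, and $v$ is held there.

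Let $v\in Y_{i,j}$. From time $0$, or from the previous flip of $v$, the supply signal is $c_v\sigma_v$ until $X_{i,j}$ starts to flip. It is $-c_v\sigma_v$ once that group has flipped. From the moment $X_{i,j}$ starts, the control signal equals $\sigma_v$ until the flip immediately before that of $v$, and then reverses. For the first spin of $Y_{i,j}$ with $i>1$, this holds because Run$(i-1)$ flips the last spin of $Y_{i-1,9}$ only once, at its end. So $v$ is again triggered exactly at its turn.

Now consider the period after a flip of $v\in Y_{i,j}$ that lasts until $X_{i,j+1}$ has flipped if $j<9$, and for one more flip if $j=9$. For the very last spin, let it last forever. No in-neighbor flips in this period, so $v$ is held. The out-neighbors flip only in these periods, and by the end of each one the output is $c_v\sigma_v$. This is also its initial value. So $v$ is backed at all other times. $\Box$

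**Parameters.** In the next two subsections $\gamma>0$ is a small constant and $\gamma\kappa N\ge27$. Apply Lemma 2 with $r=\lfloor1/\kappa\rfloor$ and with $n$ the largest power of $3$ not exceeding $\gamma\kappa N$. The network has $m$ spins, load $\Delta$, and a forced run of length $\ell$, where
$$m\le27\gamma N,\qquad \Delta\le10\gamma\kappa N,\qquad \ell\ge\gamma^2\kappa N^2/36 .$$
The constants in $O(\cdot)$ are absolute. Rounding errors are absorbed because $1\le\gamma\kappa N$.

### 3.3 Strong Inhibition

Two things are needed to run this network inside HcN. The number of ON units must stay almost constant, so that the threshold does not drift. Also, every descent from $V$ must arrive at the start of the run.

**Lemma 3** *Let $\delta>0$, and let $\gamma$ be small enough in terms of $\delta$. If $|\rho|\ge1$ and $\gamma\kappa N\ge27$, there is an $N$-vertex graph on which every complete descent from $V$ makes at least $\ell$ switches. Its complement $H$ has maximum degree at most $(q+\delta)N$.*

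**Proof:** Here $q=\kappa\le1/2$. Put $s_t=\lceil t/q\rceil$, so that $s_{t+1}-s_t\ge\lfloor1/q\rfloor\ge2$. For $s_{t-1}<|S|\le s_t$, rule (1) reads
$$\begin{aligned}&\text{an ON unit is enabled}\iff h\ge t,\\&\text{an OFF unit is enabled}\iff h\le t\ \text{ if }|S|=s_t,\quad h\le t-1\ \text{ if }|S|<s_t.\end{aligned}\tag{2}$$

*Construction.* Put $g=\lceil4qm\rceil+\Delta+2$ and $\tau=\theta(N-m)-3g$. The units are

- two *spin units* $(u,+1)$ and $(u,-1)$ for each spin $u$; the $m$ that agree with the initial spins form $A$, and the others form $B$;
- a *ballast* $Z$ of $s_\tau-m$ units;
- *layers* $R_1,\dots,R_{3g}$, with $|R_t|=s_{\tau+t}-s_{\tau+t-1}$;
- a *padding* $P$ of the remaining $N-m-s_{\tau+3g}\ge0$ units.

The edges of $H$ are as follows.

(i) Join $(u,+1)$ to $(u,-1)$. Join $(u,\alpha)$ to $(v,\alpha')$ whenever $uv$ is an edge with $J_{uv}\alpha\alpha'=-1$.

(ii) For each $t\le2g$, join every unit of $B$ to two units of $R_t$, assigned cyclically. Also join $b^*$, the unit of $B$ that belongs to the first spin to flip, to all of $R_1$. A unit of $R_t$ receives at most $\lceil2m/|R_t|\rceil+1\le g$ such edges.

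(iii) Give $(u,\alpha)$ exactly $\tau-(1+\deg u+\alpha b_u)/2$ neighbors in $Z$. Give each unit of $R_t$ exactly $\tau+t$, and each unit of $P$ exactly $\tau+4g$. Assign all these neighbors cyclically.

We have $g=O(\gamma qN)$, $\tau=(1-O(\gamma))qN$ and $|Z|=(1-O(\gamma))N$. For small $\gamma$, the numbers in (iii) lie between $0$ and $\tau+4g\le|Z|$, so the construction is possible. Only $O(\gamma N)$ units lie outside $Z$. Hence each ballast unit has degree $O(\gamma qN)\le\tau-1$, and every degree is at most $(q+O(\gamma))N$.

The *code* of a configuration $\sigma$ is the state $Z\cup\{(u,\sigma_u)\}_u$, of size $s_\tau$. In this state, counting the edges in (i) and (iii) gives
$$h(u,\sigma_u)=\tau-\psi_u,\qquad h(u,-\sigma_u)=\tau+\psi_u.\tag{3}$$
Put $U_t=Z\cup A\cup R_1\cup\dots\cup R_t$. Then $|U_t|=s_{\tau+t}$, and $U_0$ is the code of the initial configuration.

*From $V$ to $U_{3g}$.* Let $S\supsetneq U_{3g}$. Each unit of $U_{3g}$ has total degree at most $\tau+3g\le\theta(|S|-1)$, so it stays ON. By (ii), (iii) and (3), each unit of $B\cup P$ has $h\ge\tau+4g$. This exceeds $\theta(N-1)$, which is at most $\tau+3g+\lceil qm\rceil$. So the enabled units are exactly the ON units of $B\cup P$, and the descent reaches $U_{3g}$.

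*From $U_t$ to $U_{t-1}$.* Let $U_{t-1}\subsetneq S\subseteq U_t$, and apply (2) with index $\tau+t$. A unit of $R_l$ has $h=\tau+l$. Among the layers, therefore, exactly the ON units of $R_t$ are enabled. Units of $Z\cup A$ have $h\le\tau$, and units of $P$ have $h=\tau+4g$, so none of these is enabled.

It remains to check $B$. If $S=U_t$, its units have $h\ge\tau+2\min\{t,2g\}>\tau+t$. If $S\ne U_t$ and $t\ge2$, they have $h\ge\tau+2\min\{t-1,2g\}\ge\tau+t$. If $S\neq U_t$ and $t=1$, they have $h\ge\tau+1$. This follows from (3), except for $b^*$, which still has a neighbor in $S\cap R_1$. So no unit of $B$ is enabled. The descent removes $R_t$, and eventually reaches $U_0$.

*One flip.* Suppose the state is the code of a configuration of the forced run, with $u$ next to flip. Put $a=(u,\sigma_u)$ and $b=(u,-\sigma_u)$. These units are adjacent in $H$, and both have $h=\tau$. All other ON units have $h\le\tau-1$, and all other OFF units have $h\ge\tau+1$. By (2), exactly $a$ and $b$ are enabled.

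If $a$ switches first, the size is $s_\tau-1$. Every ON unit has $h\le\tau-1$. The only OFF unit with $h\le\tau-1$ is $b$. So $b$ switches next.

If $b$ switches first, the size is $s_\tau+1$. Every OFF unit has $h\ge\tau+1$. The only ON unit with $h\ge\tau+1$ is $a$. So $a$ switches next.

Either way we reach the code of the next configuration. The descent thus follows the whole forced run. $\Box$

### 3.4 Weak Inhibition

**Lemma 4** *Let $\gamma$ be a small enough absolute constant. If $|\rho|<1$ and $\gamma\kappa N\ge27$, there are an $N$-vertex graph and a state from which every complete descent makes at least $\ell$ switches.*

**Proof:** Now $\eta(j)=\lceil\kappa j\rceil$ with $\kappa<1/2$, and we describe $G$ itself. Put $\tau=\lfloor\kappa(N-2m)\rfloor$ and $s=\lfloor\tau/\kappa\rfloor$. Then
$$\eta(s-1)=\eta(s)=\tau,\qquad \eta(s+1)=\eta(s+2)=\tau+1 .$$

Use four units $(u,\alpha,i)$ for each spin, with $\alpha=\pm1$ and $i=1,2$. Add a clique $Z$ of $s-2m$ units, and isolated units to bring the total to $N$. Join $(u,\alpha,1)$ to $(u,\alpha,2)$. Join $(u,\alpha,i)$ to $(v,\alpha',i)$ whenever $J_{uv}\alpha\alpha'=1$. Give $(u,\alpha,i)$ exactly $\tau-(1+\deg u-\alpha b_u)/2$ neighbors in $Z$. For small $\gamma$ we have $\tau>\Delta$ and $|Z|\ge\tau+\Delta+2$. So this is possible, and $Z$ stays ON at all the sizes that occur below.

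The code of $\sigma$ consists of $Z$ and all units $(u,\sigma_u,i)$, and has size $s$. In this state the ON units of $u$ have $d=\tau+\psi_u$, and its OFF units have $d=\tau-\psi_u$.

Start at the code of the initial configuration. Let $a_1,a_2$ be the ON units of the next spin to flip, and $b_1,b_2$ its OFF units. All four have $d=\tau$. The other ON units have $d\ge\tau+1$, and the other OFF units have $d\le\tau-1$. Each of these other units outside $Z$ is adjacent to at most one $a_i$ and at most one $b_i$. By (1), the descent proceeds as follows.

| Size | ON units stay if | OFF units switch if | Enabled units |
|---|---|---|---|
| $s$ | $d\ge\tau$ | $d\ge\tau$ | $b_1$ and $b_2$ |
| $s+1$ | $d\ge\tau$ | $d\ge\tau+1$ | the remaining $b_i$, with $d=\tau+1$ |
| $s+2$ | $d\ge\tau+1$ | $d\ge\tau+1$ | $a_1$ and $a_2$, with $d=\tau$ |
| $s+1$ | $d\ge\tau$ | $d\ge\tau+1$ | the remaining $a_i$, with $d=\tau-1$ |

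After these four switches the state is the code of the next configuration. $\Box$

### 3.5 Lower Bound and $\rho$-annealing

**Theorem 2** *There is an absolute constant $c>0$ with the following property. For every $\rho<0$ and $N\ge2$, there are an $N$-vertex graph and an initial state from which every complete descent makes at least $c(N+\kappa N^2)$ switches. If $|\rho|\ge1$, the initial state can be taken to be $V$.*

**Proof:** Fix $\gamma$ as required by Lemma 3 with $\delta=1$ and by Lemma 4. If $\gamma\kappa N\ge27$, then $\kappa N^2\ge N$ and those lemmas give the result. Otherwise $\kappa N^2=O(N)$, and we use the edgeless graph. On it, every complete descent from $V$ makes $N-1$ switches. $\Box$

**Corollary 1** *Fix a schedule independent of $N$, and any rule for choosing among enabled units. The worst-case number of switches of $\rho$-annealing on $N$-vertex graphs is $\Theta(N^2)$.*

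**Proof:** The upper bound is Theorem 1. For the lower bound, let $\rho_i$ be the first term with $|\rho_i|\ge1$, and write $q_l=1/(1+|\rho_l|)$. Take the graph of Lemma 3 for $\rho_i$, with $\delta=(q_{i-1}-q_i)/2$ if $i>0$ and $\delta=1$ otherwise.

If $i>0$ and $N$ is large, every degree in $H$ is at most $\lfloor q_{i-1}(N-1)\rfloor$. So $V$ is stable at all earlier stages. In either case stage $i$ starts at $V$, and it makes $\Omega(N^2)$ switches. $\Box$

For the schedule used in [8], the slow stage is the fourth, at $\rho=-1$.

## 4 Steepest Descent on Random Graphs

In a *$p$-random graph* each pair is an edge independently with probability $p$. For $\rho<-2N$, the dynamics $SD(V)$ has two phases [8, Section 3.1]. It deletes a vertex of minimum degree in $G[S]$ until $S$ is a clique. It then adds common neighbors of $S$ until none remains. We break ties in both phases by an order on $V$ that is fixed in advance.

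**Theorem 3** *Fix $0<p<1$, and let $\rho<-2N$. On a $p$-random graph, with probability $1-o(1)$, the deletion phase of $SD(V)$ ends at a clique of size $O(\log\log N)$, and the final clique has size*
$$\log_{1/p}N+O\big(\sqrt{\log N\log\log N}\big).$$

The deletion phase thus hands almost nothing to the addition phase. The main step of the proof shows that deletion keeps the remaining graph nearly regular.

Constants in this section depend only on $p$. Put
$$M=\lceil\ln^2N\rceil,\qquad \epsilon=(\ln N)^{-1/4},\qquad a=\lceil(1-p)M/4\rceil,\qquad c=\tfrac12\min\{p,1-p\}.$$
For $u,u'\in S$, let $W_S(u,u')$ be the set of vertices in $S\setminus\{u,u'\}$ adjacent to exactly one of $u$ and $u'$.

**Lemma 5** *With probability $1-o(1/N)$, all of the following hold.*

*(a) Every degree is $(p\pm\epsilon)(N-1)$, and every set of at least $M$ vertices has edge density $p\pm\epsilon$.*

*(b) Any two disjoint sets of size $a$ are joined by at least $pa^2/2$ edges.*

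*(c) For every $S$ with $|S|\ge M$ and every $u\in S$, fewer than $Q=\lceil3c^{-2}\ln N\rceil$ vertices $u'\in S\setminus\{u\}$ have $|W_S(u,u')|<c|S|$.*

**Proof:** We use Hoeffding's inequality and union bounds. The claim on degrees is immediate. For sets of size $m\ge M$, (a) fails with probability at most $2N^me^{-\epsilon^2m(m-1)}$. Part (b) fails with probability at most $N^{2a}e^{-p^2a^2/2}$.

For (c), fix $S$ of size $m$, the vertex $u$, and a set $U$ of $Q$ other vertices of $S$. Condition on the edges at $u$. The events $w\in W_S(u,u')$, for $u'\in U$ and $w\in S\setminus(U\cup\{u\})$, are then independent. Each has probability at least $2c$. For large $N$, the chance that fewer than $cQm$ of them occur is at most $e^{-c^2Qm}\le N^{-3m}$. There are at most $N^{2m}$ choices of $S,u,U$. Summing over $m\ge M$ completes the proof. $\Box$

Write $\mathcal G$ for the event of Lemma 5. Continue the deletion rule even after a clique is reached. This gives sets $V=S_N\supset S_{N-1}\supset\cdots$, with $|S_m|=m$ and $S_{m-1}=S_m\setminus\{u_m\}$.

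Let $\mathcal F_m$ record the degrees in $G$ and the neighborhoods of $u_N,\dots,u_{m+1}$. This information determines $S_m$, the degrees $d_m(v)$ in $G[S_m]$, and $u_m$. Replacing $G[S_m]$ by another graph with the same degrees changes neither this record nor the probability of $G$. Hence:
$$\text{given }\mathcal F_m,\ G[S_m]\text{ is uniform among the graphs on }S_m\text{ with degrees }d_m.\tag{4}$$

**Lemma 6** *With probability $1-o(1)$, every vertex of $G[S_M]$ has degree $(p+o(1))M$.*

**Proof:** Let $I_{vw}$ be the indicator of the edge $vw$, and put $f_m(v)=d_m(v)/(m-1)$. Fix $m>M$ and write $u=u_m$. For $v\in S_{m-1}$,
$$f_{m-1}(v)-f_m(v)=\frac{f_m(v)-I_{uv}}{m-2}=\frac{1}{(m-1)(m-2)}\sum_{u'\in S_m\setminus\{u,v\}}(I_{u'v}-I_{uv}).\tag{5}$$

Fix $u'$ and put $W=W_{S_m}(u,u')$. In addition to $\mathcal F_m$, condition on $W$ and on all of $G[S_m]$ except the edges between $\{u,u'\}$ and $W$. By (4), $W$ is split uniformly at random into neighbors of $u'$ and neighbors of $u$. The sizes of the two parts differ by $d_m(u')-d_m(u)$, which is nonnegative because $u$ has minimum degree. So the conditional mean of $I_{u'v}-I_{uv}$ is $0$ if $v\notin W$. If $v\in W$, it is
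$$\lambda(u')=\frac{d_m(u')-d_m(u)}{|W|}\in[0,1].$$
We set $\lambda(u')=0$ when $W$ is empty.

On $\mathcal G$, Lemma 5(c) gives
$$\sum_{u'}\lambda(u')\le Q+\frac1{cm}\sum_{u'\in S_m}\big(d_m(u')-d_m(u)\big).$$
Off $\mathcal G$, the left side is at most $m$.

Let $\pi_m$ be the edge density of $G[S_m]$. Both $\pi_m$ and $\pi_{m-1}$ are determined by $\mathcal F_m$, and
$$\pi_{m-1}-\pi_m=\frac{2}{m(m-1)(m-2)}\sum_{u'\in S_m}\big(d_m(u')-d_m(u)\big).$$
Combining these facts with (5), we obtain
$$0\le E\big[f_{m-1}(v)-f_m(v)\mid\mathcal F_m\big]\le\frac{Q}{(m-1)(m-2)}+\frac{\pi_{m-1}-\pi_m}{2c}+\Pr[\mathcal G^c\mid\mathcal F_m].$$

The right side does not depend on $v$. Sum it over $M<m\le N$. The first terms total $O(Q/M)=o(1)$. The second terms telescope to $(\pi_M-\pi_N)/2c$, which is at most $\epsilon/c$ on $\mathcal G$. The sum of the third terms has expectation at most $N\Pr[\mathcal G^c]=o(1)$. So, with probability $1-o(1)$, the total drift of every surviving vertex is $o(1)$.

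Subtract the conditional means from the increments (5), and set the increments to $0$ from the step at which $v$ is deleted. This gives a martingale with differences bounded by $1/(m-2)$. By Azuma's inequality, its final value exceeds $\epsilon$ in absolute value with probability at most $2e^{-\epsilon^2M/4}=o(1/N)$. Take a union bound over $v$, and use $f_N(v)=p\pm\epsilon$. $\Box$

**Lemma 7** *There is a constant $C$ such that, with probability $1-o(1)$, $G[S_M]$ has no clique of size $k=\lceil C\ln M\rceil$.*

**Proof:** Condition on a value of $\mathcal F_M$ for which the conclusion of Lemma 6 holds. Fix a $k$-set $K\subset S_M$, and put $k_2=\binom k2$. Let $\mathcal C_0$ be the set of graphs on $S_M$ with degrees $d_M$ that satisfy Lemma 5(b) and contain $K$ as a clique.

A *switching* chooses an edge $uv$ inside $K$, with $u<v$, and an edge $xy$ outside $K$, such that $ux$ and $vy$ are non-edges. It replaces $uv,xy$ by $ux,vy$. This preserves all degrees and creates exactly one non-edge inside $K$. Let $\mathcal C_j$ be the set of graphs reachable from $\mathcal C_0$ by $j$ switchings. These sets are disjoint.

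Take a graph in $\mathcal C_j$ and one of its $k_2-j$ edges $uv$ inside $K$. By the degree bound, there are two disjoint $a$-sets outside $K$, one consisting of non-neighbors of $u$ and the other of non-neighbors of $v$. At most $2j\le k^2$ edges have been removed so far. These two sets are therefore joined by at least $pa^2/2-k^2\ge c_1M^2$ edges, where $c_1>0$ depends only on $p$ and $N$ is large. Each such edge gives a switching.

Conversely, a graph in $\mathcal C_{j+1}$ results from at most $(j+1)M^2$ switchings. Thus
$$(j+1)|\mathcal C_{j+1}|\ge c_1(k_2-j)|\mathcal C_j|,\qquad\text{and so}\qquad \sum_j|\mathcal C_j|\ge(1+c_1)^{k_2}|\mathcal C_0|.$$

By (4), the conditional probability that $G[S_M]\in\mathcal C_0$ is at most $(1+c_1)^{-k_2}$. There are at most $M^k$ choices of $K$, and $M^k(1+c_1)^{-k_2}=o(1)$ when $C$ is large. Lemma 5(b) itself fails with probability $o(1)$. $\Box$

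**Proof of Theorem 3:** By Lemma 7, with probability $1-o(1)$ the deletion phase passes through $S_M$ and ends at a clique of size less than $k=O(\log\log N)$.

That clique depends on $G$, so we treat all possible starting sets at once. Fix $K$ with $|K|<k$. The addition phase from $K$ scans $V\setminus K$ in order, and accepts each vertex that is adjacent to the whole current set. Each test examines pairs that no earlier test examined. After $i$ acceptances, the conditional probability of a further one is thus at most $Np^i$. With $i_0=\lceil\log_{1/p}N\rceil$, the probability of at least $i_0+t$ acceptances is at most
$$\prod_{i=i_0}^{i_0+t-1}Np^i\le p^{\binom t2}.$$
There are at most $N^k$ sets $K$. Taking $t=\lceil C'\sqrt{k\ln N}\rceil$, with $C'$ large, makes $N^kp^{\binom t2}=o(1)$. This proves the upper bound.

The lower bound holds for every maximal clique (compare [1]). A given set of size $j\le\log_{1/p}N-3\log_{1/p}\ln N$ has no common neighbor with probability at most $(1-p^j)^{N-j}\le e^{-(\ln N)^3/2}$. There are only $e^{O(\ln^2N)}$ such sets. $\Box$

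The naive dynamics $SD(\emptyset)$ also returns a clique of size $(1+o(1))\log_{1/p}N$ [5]. In the experiments of [8] on $400$-vertex graphs with $p=1/2$, the average sizes were $9.88$ for $SD(V)$ and $8.30$ for $SD(\emptyset)$. By Theorem 3, the ratio of the two outputs tends to $1$ in probability as $N$ grows.

## 5 Conclusion

At fixed $\rho$, the worst-case running time of descent in HcN is $\Theta(N+N^2\min\{|\rho|,1/|\rho|\})$. For $\rho$-annealing with a fixed schedule it is $\Theta(N^2)$. No choice of update order improves either bound. On $p$-random graphs with $p$ fixed, $SD(V)$ with $\rho<-2N$ and a fixed tie-breaking order finds asymptotically half of the optimum.

Two questions remain open. For $|\rho|<1$ our lower bound uses a specially chosen initial state, and we have not shown that it holds from $V$. Also, Theorem 3 does not cover $\rho$-annealing, whose early stages may switch units back ON.
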